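# When Can Low-Temperature Masked Diffusion Be Decoded in Parallel?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact masked diffusion model on $n$ tokens can be sampled in $\widetilde O(\sqrt n)$ parallel rounds. That guarantee is for temperature one. Practical decoders sharpen their predictions and favor confident positions, so they sample from a different law. We study when such decoders can be parallelized. For vocabulary size $q$ and fixed inverse temperature $\beta>1$, we simulate the one-token-per-step MaskGIT and moment samplers exactly, for every data distribution, with $O(\sqrt{nq^{\beta-1}})$ rounds and $O(n)$ model evaluations in expectation. For the moment sampler the threshold $q^{\beta-1}\approx n$ is sharp: once $q^{\beta-1}\ge n^{1+\varepsilon}$, every algorithm with polynomially many queries per round needs $\Omega(n/\log n)$ rounds. Nearly linear lower bounds also hold on constant vocabularies, both for greedy decoding and for left-to-right decoding at any fixed $\beta>1$. The upper bound rests on a pinning lemma that does not require the conditional marginals to be martingales.

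## 1 Introduction

Masked diffusion models generate a sequence by filling in masked positions (Austin et al., 2021; Sahoo et al., 2024; Nie et al., 2025). One evaluation of the model returns the conditional marginal of every masked token (Ou et al., 2025), and this allows provable parallel speedups. Anari et al. (2024) showed that any distribution on $n$ tokens can be sampled exactly in $\widetilde O(n^{2/3})$ rounds of evaluations, and that $\widetilde\Omega(n^{1/3})$ rounds can be necessary. Anari et al. (2025) lowered the upper bound to $\widetilde O(\sqrt n)$.

These results concern the data distribution, which is often not what a practical decoder produces. Language models are commonly decoded greedily or at a temperature below one. The MaskGIT sampler (Chang et al., 2022) proposes a token at every position and keeps the confident proposals. Hayakawa et al. (2026) showed that this lowers the temperature implicitly: a MaskGIT step is close to a step of their *moment sampler*, which raises all predicted probabilities to a power $\beta>1$. A lossless acceleration of such a decoder has to reproduce its sharpened output law.

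The existing analyses do not give this. They use the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012), which holds because conditional marginals are bounded martingales. After sharpening, the marginals drift, and the unmasking order depends on the tokens. The model also no longer supplies the conditional marginals of the law being sampled. To our knowledge, the worst-case number of rounds for any fixed $\beta>1$ was known only to lie between $\widetilde\Omega(n^{1/3})$ and $n$.

In this paper we answer two questions about decoders with inverse temperature $\beta>1$ and vocabulary size $q$.

> **Question 1.** *Does a polynomial parallel speedup survive at low temperature?*

It does when positions are chosen by confidence and $q^{\beta-1}$ is polynomially smaller than $n$. For fixed $\beta$, we simulate MaskGIT and the moment sampler exactly in $O(\sqrt{nq^{\beta-1}})$ expected rounds (Theorem 4.1). The reason is that the first-order drift of the total unmasking rate is a variance, up to a bounded error. The total rate can therefore replace entropy as the potential in a pinning lemma (Theorem 3.3).

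> **Question 2.** *When is low-temperature decoding inherently sequential?*

For the moment sampler, a polynomial speedup is impossible once $q^{\beta-1}$ reaches $n$ (Theorem 4.3 and Corollary 4.4). Greedy decoding needs $\Omega(n/\log n)$ rounds on a constant vocabulary. The unmasking order matters as well. With four symbols and any fixed $\beta>1$, the moment sampler takes $O(\sqrt n)$ rounds, while left-to-right decoding needs $\Omega(n/\log^2n)$ (Theorem 4.5).

We place no condition on the data distribution. Our only assumption concerns the model.

**Assumption 1.1.** The data distribution $\mu$ on $[q]^n$ is accessed through an exact oracle. Given a partially masked sequence $x$, the oracle returns $\mu(X_i=a\mid x)$ for every masked position $i$ and every $a\in[q]$, or reports that $x$ has probability zero.

**Paper Organization.** Section 2 defines the decoders and the parallel model. Section 3 studies how the predictions evolve under sequential decoding. Section 4 gives the parallel algorithm and the lower bounds, and Section 5 concludes. Appendix A covers further related work, and Appendices B–D contain the proofs.

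## 2 Preliminaries

### 2.1 Notations

A *state* $x$ is a partially masked sequence, and $\mu(x)$ is the probability of agreeing with its unmasked tokens. A *move* $e=(i,a)$ writes token $a$ at the masked position $i$ and leads to the state $x+e$. Put
$$m_e(x)=\mu(X_i=a\mid x),\qquad r_e(x)=m_e(x)^\beta,\qquad R(x)=\sum_e r_e(x),$$
with $m_e(x)=0$ if position $i$ is unmasked. We call $r_e$ the *rate* of $e$. Square roots of vectors are entrywise, and $\|\cdot\|$ is the Euclidean norm. Throughout,
$$\theta=1-\frac1\beta,\qquad \Gamma=\frac\beta\theta,\qquad W=q^{\beta-1},\qquad \Lambda=\beta^2\Gamma W=\frac{\beta^4}{\beta-1}\,q^{\beta-1}.$$

### 2.2 Masked Diffusion Decoders at Low Temperature

A *decoder* starts from the fully masked state and makes $n$ moves, one per step. We write $\pi_e$ for the probability that its next move is $e$.

The **moment sampler** (Hayakawa et al., 2026) uses $\pi_e=r_e/R$. Equivalently, it selects position $i$ with probability proportional to $\sum_a m_{(i,a)}^\beta$ and then draws the token at temperature $1/\beta$. Its limit as $\beta\to\infty$ is **greedy decoding**, which makes the most probable move and breaks ties uniformly.

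The moment sampler is also the jump chain of the guided process of Nisonoff et al. (2025), with guidance strength $\beta-1$ and a uniform unconditional model. He et al. (2025, Section 4.1) identify the exit rate of a guided token with the exponential of a Rényi divergence. Here this reads $\sum_a m_{(i,a)}^\beta=W^{-1}\exp\big((\beta-1)D_\beta(m_{(i,\cdot)}\,\|\,\mathrm{unif})\big)\in[1/W,1]$. Hence a state with $N$ masked positions has
$$N/W\le R\le N. \tag{1}$$

**MaskGIT** with Gumbel temperature $1/(\beta-1)$ draws independent proposals $A_j\sim m_{(j,\cdot)}$ at all masked positions. It commits the proposal at $i$ with probability proportional to $m_{(i,A_i)}^{\beta-1}$. By Jensen's inequality, for $e=(i,a)$,
$$\pi_e=\mathbb E\Bigg[\frac{r_e}{m_e^{\beta-1}+\sum_{j\ne i}m_{(j,A_j)}^{\beta-1}}\Bigg]\ge\frac{r_e}{R+1}.$$
So both samplers satisfy the following definition.

**Definition 2.1.** A decoder is *$\beta$-confident* if $\pi$ is a known function of the oracle's answer at the current state, $\pi_e=0$ whenever $m_e=0$, and $\pi_e\ge r_e/(R+1)$ for all $e$.

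### 2.3 Parallel Simulation

An algorithm with *batch size* $B$ works in rounds and queries the oracle at up to $B$ arbitrary states per round. It may be randomized, and computation between rounds is free. It *approximately simulates* a decoder if, for every $\mu$, its output is within total variation distance $1/2$ of the decoder's final sequence. It *exactly simulates* the decoder if it outputs the whole list of moves with exactly the right law. Our upper bound gives exact simulation, and our lower bounds rule out even approximate simulation.

## 3 Analysis of Sequential Decoding at Low Temperature

This section shows that the rates of a $\beta$-confident decoder change slowly on average. The proofs are in Appendix B.

### 3.1 Drift of the rates in one step

Fix a state $x$. For moves $e,f$ with $m_e,m_f>0$, let $\kappa_{ef}=m_f(x+e)/m_f(x)$. This ratio is symmetric in $e$ and $f$, and it vanishes when they share a position. Define the symmetric bilinear form
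$$Q(v,v')=\sum_{e,f}r_er_f\,v_ev'_f\,(\kappa_{ef}-1).$$

**Proposition 3.1.** For every vector $v$, $\;Q(v,v)\ge-\sum_e r_ev_e^2$.

We use this to bound the drift of a tangent plane to the convex function $m\mapsto\sum_em_e^\beta$. The plane may be based at an outdated prediction $\tilde m$, which will be needed for speculation.

**Proposition 3.2.** Let a $\beta$-confident decoder make one move from $x$, and let $m',r'$ be the new marginals and rates. Let $\tilde m\ge0$ be a vector such that $\tilde r=\tilde m^\beta$ satisfies $r/2\le\tilde r\le2r$ entrywise. Put
$$\Delta=\beta\sum_f\tilde m_f^{\beta-1}(m'_f-m_f),\qquad d=\|\sqrt r-\sqrt{\tilde r}\|^2,\qquad h=\mathbb E\|\sqrt{r'}-\sqrt r\|^2.$$
Then
$$\mathbb E\Delta\ge-5\beta-\beta\theta^2\Big(\frac{16d^2}{R}+\frac h2\Big).$$
If $\tilde m=m$, then $\mathbb E\Delta\ge-2\beta$.

### 3.2 Total movement of the rates

**Theorem 3.3** (Pinning at low temperature). Run a $\beta$-confident decoder from any state $x_0$ with $\mu(x_0)>0$ and $N$ masked positions. Its states $x_0,\dots,x_N$ satisfy
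$$\mathbb E\sum_{t=0}^{N-1}\big\|\sqrt{r(x_{t+1})}-\sqrt{r(x_t)}\big\|^2\le2\Gamma N.$$

**Remark 3.4** (Comparison with temperature one). A single move can contribute order $N$ to this sum, so the trivial bound is $O(N^2)$. The martingale proof at $\beta=1$ does not extend. For example, take two identical $\mathrm{Bernoulli}(2/3)$ tokens and the moment sampler with $\beta=2$. One move raises the expected marginal of the remaining token from $2/3$ to $4/5$.

## 4 Analysis of Parallel Decoding at Low Temperature

We treat small and large $q^{\beta-1}$ separately and then consider other unmasking orders. The upper bound is proved in Appendix C and the lower bounds in Appendix D.

### 4.1 $q^{\beta-1}\ll n$: exact parallel simulation

The algorithm drafts moves from frozen rates and checks them with the block verification rule of Sun et al. (2025). It runs in *phases*. A phase that starts with $N$ masked positions makes $\lceil N/2\rceil$ moves and uses the length
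$$\ell=\max\Big\{1,\Big\lfloor\tfrac1{1000}\sqrt{N/\Lambda}\Big\rfloor\Big\}.$$
A phase consists of *blocks*. Let $x_0$ be the current state, and let $k$ be the smaller of $\ell$ and the number of moves left in the phase. One block proceeds as follows.

1. **Draft.** Query $x_0$. For $t=0,\dots,k-1$, draw $e_{t+1}\sim\hat\pi_t$ and set $x_{t+1}=x_t+e_{t+1}$. Here $\hat\pi_t(e)\propto r_e(x_0)$, restricted to positions that are masked in $x_t$.

2. **Verify.** Query $x_1,\dots,x_{k-1}$ in one round, and let $\pi_t$ be the decoder's kernel at $x_t$. Set $p_0=1$ and
$$p_{t+1}=\min\Big\{1,\;p_t\frac{\pi_t(e_{t+1})}{\hat\pi_t(e_{t+1})}\Big\},\qquad g_t=(p_t\pi_t-\hat\pi_t)_+,\qquad Z_t=\sum_eg_t(e).$$
If $\mu(x_t)=0$, then $p_t=0$ and we read $p_t\pi_t$ as zero.

3. **Commit.** Toss independent coins. For $t<k$, coin $t$ succeeds with probability $Z_t/(Z_t+1-p_t)$, where $0/0=1$. Coin $k$ succeeds with probability $p_k$. Let $\tau$ be the last success, which exists because coin $0$ always succeeds. Commit $e_1,\dots,e_\tau$. If $\tau<k$, also commit one move drawn from $g_\tau/Z_\tau$.

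**Theorem 4.1.** Let $\beta>1$. For every $n$, $q$ and $\mu$, this algorithm exactly simulates any $\beta$-confident decoder, including MaskGIT and the moment sampler. It has batch size at most $\sqrt n$ and makes $O(n)$ queries in expectation. Its expected number of rounds is
$$O\big(\sqrt{n\Lambda}\big)=O\Big(\frac{\beta^2}{\sqrt{\beta-1}}\sqrt{n\,q^{\beta-1}}\Big).$$
The implied constants are absolute.

**Remark 4.2** (Size and scope of the bound). For fixed $q$ and $\beta$ the bound is $O(\sqrt n)$. For $\beta=1+1/\ln q$ it is $O(\sqrt{n\log q})$. Anari et al. (2025) obtain $O(\sqrt{n\log q}\,\log^3n)$ rounds at temperature one. Only oracle rounds are counted here. The kernel of the moment sampler is explicit, whereas for MaskGIT the algorithm must also evaluate the expectation in Section 2.2.

### 4.2 $q^{\beta-1}\gg n$: no polynomial speedup

**Theorem 4.3.** For all $\beta_0>1$ and $\varepsilon>0$ there are $c,C,n_0>0$ with the following property. Suppose that $n\ge n_0$, $\beta\ge\beta_0$ and
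$$(q/C)^{\beta-1}\ge n^{1+\varepsilon}.$$
Then any algorithm with batch size $B$ that approximately simulates the moment sampler takes at least $cn/\log(nB)$ expected rounds on some $\mu$. The same conclusion holds for greedy decoding whenever $q$ exceeds an absolute constant.

Together, the two theorems locate the threshold.

**Corollary 4.4.** Fix $\beta>1$ and $\zeta\ge0$, and let $q^{\beta-1}=n^{\zeta+o(1)}$. With polynomial batch size $B\ge\sqrt n$, the worst-case expected number of rounds needed to simulate the moment sampler lies between
$$n^{\min\{\zeta,1\}-o(1)}\qquad\text{and}\qquad n^{\min\{(1+\zeta)/2,\,1\}+o(1)}.$$
In particular, a polynomial speedup exists if and only if $\zeta<1$.

### 4.3 Other unmasking orders

A *tempered decoder* first selects a masked position $i$ by an arbitrary rule. It then draws token $a$ with probability proportional to $m_{(i,a)}^\beta$.

**Theorem 4.5.** Fix $\beta>1$ and let $n$ be large. Approximate simulation with batch size $B$ requires the following worst-case expected numbers of rounds.

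1. For the left-to-right tempered decoder with $q=4$, it requires $\Omega\big(n/(\log n\,\log(nB))\big)$ rounds.
2. For every tempered decoder with $q\ge n^{C}$, including the one with uniformly random order, it requires $\Omega(n/\log(nB))$ rounds.

The exponent $C$ and the implied constants depend only on $\beta$.

**Remark 4.6** (Order matters after sharpening). At $\beta=1$ every order produces $\mu$, so all orders have the same cost of approximate simulation. At any fixed $\beta>1$, Theorems 4.1 and 4.5 separate two decoders that draw tokens identically and differ only in how they select positions.

## 5 Conclusions

We extended the worst-case theory of parallel sampling to decoders that sharpen their predictions. Choosing positions by confidence yields a pinning lemma at every finite $\beta>1$, and with it an exact parallel algorithm. For the moment sampler, a polynomial speedup exists precisely when $q^{\beta-1}$ is polynomially smaller than $n$. Greedy decoding and tempered left-to-right decoding admit only polylogarithmic speedups, even with an exact model and a constant vocabulary.

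**Future Work.** Three questions remain open in this model. Below the threshold, Corollary 4.4 does not determine the exponent. Theorem 4.3 does not cover MaskGIT, whose threshold may be different. We also do not know whether the uniformly random order admits a polynomial speedup on a constant vocabulary. Beyond this model, it would be useful to know how much error in a learned oracle Proposition 3.1 can tolerate.

## Appendix A. Additional Related Work

**Parallel Sampling at Temperature One.** The closest works are Anari et al. (2024, 2025). We use their oracle model and their idea of drafting from the model's own frozen marginals. The second paper also showed that verifying whole blocks is what reaches $\sqrt n$. The $\widetilde\Omega(n^{1/3})$ lower bound of the first applies to finding any point of the support, so it applies to the decoders studied here. Li and Cai (2025), Chen et al. (2025) and Lavenant and Zanella (2025) bound the error of unmasking several tokens without verification. Cai and Li (2026) do so for a confidence-based rule under random ordering. In all these works the target is $\mu$.

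**Tempered and Speculative Decoding.** Hayakawa et al. (2026) bound the distance between one step of MaskGIT and one step of the moment sampler, and $q^{\beta-1}$ appears in their bound too. Example C.4 of arXiv:2612.30508 shows that tempered conditionals need not come from any joint distribution. Lossless speculative decoding goes back to Leviathan et al. (2023), and Chen and Cai (2026) compare schedules for it with diffusion drafts. The verification rule in Section 4.1 and its exactness are due to Sun et al. (2025). Our contribution there is the bound on the number of blocks.

**Lower Bounds.** Wen et al. (2026) prove round lower bounds for deterministic adaptive unmasking rules. Chen and Wang (2026) prove a nearly linear query lower bound for an approximate masked diffusion oracle. Kou and Wang (2026) prove round lower bounds for continuous diffusion with approximate scores. Our lower bounds hold for an exact oracle and arbitrary randomized algorithms.

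## Appendix B. Properties of Sequential Decoding at Low Temperature

**Lemma B.1.** For $m,\tilde m\ge0$, let $r=m^\beta$ and $\tilde r=\tilde m^\beta$. Then
$$b(m,\tilde m):=r-\tilde r-\beta\tilde m^{\beta-1}(m-\tilde m)\ge\theta\big(\sqrt r-\sqrt{\tilde r}\big)^2.$$

*Proof.* We have $b=\beta\big[(1-\theta)r+\theta\tilde r-r^{1-\theta}\tilde r^{\theta}\big]$. The bracket is at least $\min\{\theta,1-\theta\}(\sqrt r-\sqrt{\tilde r})^2$, by the refined Young inequality of Kittaneh and Manasrah (2010). Indeed, for $\theta\le1/2$ this is the AM–GM inequality $(1-2\theta)r+2\theta\sqrt{r\tilde r}\ge r^{1-\theta}\tilde r^\theta$, and the other case is symmetric. Finally, $\beta\min\{\theta,1-\theta\}=\min\{\beta-1,1\}\ge\theta$. ∎

*Proof of Proposition 3.1.* Draw $X\sim\mu(\cdot\mid x)$, and let $I_e$ indicate that $X$ agrees with the move $e$. Then $\mathbb EI_e=m_e$, and $\mathbb EI_eI_f=m_em_f\kappa_{ef}$ for $e\ne f$. Since $\kappa_{ee}=0$,
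$$0\le\operatorname{Var}\Big(\sum_em_e^{\beta-1}v_eI_e\Big)=Q(v,v)+\sum_em_e^{2\beta-1}v_e^2.$$
The claim follows from $m_e^{2\beta-1}\le r_e$. ∎

*Proof of Proposition 3.2.* Entries with $m_f=0$ have $\tilde m_f=m_f'=0$, so we omit them. For the others put $y_f=\tilde r_f/r_f\in[1/2,2]$ and $u_f=y_f^\theta-1$. If the decoder makes move $e$, then
$$\Delta=\beta\sum_fr_f(1+u_f)(\kappa_{ef}-1). \tag{2}$$

**Step 1: bound $u$.** Let $v=u/\theta$. For $y_f\ge1$ we have $0\le v_f\le y_f-1$. For $y_f<1$ we have $|v_f|\le-\ln y_f\le2(1-\sqrt{y_f})/\sqrt{y_f}$. In both cases $|v_f|\le1$ and $v_f^2\le8(\sqrt{y_f}-1)^2$. Hence $|u_f|\le1$ and $\sum_fr_fv_f^2\le8d$.

**Step 2: bound $Q(u,u)$.** Put $z_{ef}=\kappa_{ef}^{\beta/2}$. Since $\beta>1$,
$$|\kappa_{ef}-1|\le|z_{ef}^2-1|\le2|z_{ef}-1|+(z_{ef}-1)^2.$$
Using $|v_ev_f|\le1$ and AM–GM, we get
$$|v_ev_f|\,|\kappa_{ef}-1|\le v_e^2v_f^2+2(z_{ef}-1)^2.$$
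Now $\sum_fr_f(z_{ef}-1)^2=\|\sqrt{r(x+e)}-\sqrt{r(x)}\|^2$ and $r_e\le(R+1)\pi_e$. Summing against $r_er_f$ therefore gives
$$Q(u,u)\le\theta^2\big(64d^2+2(R+1)h\big). \tag{3}$$

**Step 3: complete the square.** Write $\pi=r/(R+1)+\pi'$, where $\pi'\ge0$ has total mass $1/(R+1)$. By (2), the first part contributes $\beta Q(\mathbf 1,\mathbf 1+u)/(R+1)$ to $\mathbb E\Delta$. By Proposition 3.1,
$$Q(\mathbf 1,\mathbf 1+u)=Q\big(\mathbf 1+\tfrac u2,\mathbf 1+\tfrac u2\big)-\tfrac14Q(u,u)\ge-\tfrac94R-\tfrac14Q(u,u).$$
Also, (2) gives $\Delta\ge-2\beta R$ for every move, so $\pi'$ contributes at least $-2\beta$. Combining these bounds with (3) proves the first claim.

If $\tilde m=m$, then $u=0$. In this case $Q(\mathbf 1,\mathbf 1)\ge-R$ and $\Delta\ge-\beta R$, so each part contributes at least $-\beta$. ∎

*Proof of Theorem 3.3.* Take $\tilde m=m(x_t)$ at step $t$, and call the resulting linear term $\Delta_t$. By Lemma B.1,
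$$R(x_{t+1})-R(x_t)\ge\Delta_t+\theta\big\|\sqrt{r(x_{t+1})}-\sqrt{r(x_t)}\big\|^2.$$
The left side sums to $-R(x_0)\le0$. Proposition 3.2 gives $\mathbb E\Delta_t\ge-2\beta$ for each $t$. Summing and dividing by $\theta$ finishes the proof. ∎

## Appendix C. Properties of the Parallel Algorithm

We first describe block verification by a stopping time. Fix the initial state of a block. Let $\mathsf P$ and $\mathsf D$ be the laws of the next $k$ moves under the decoder and the draft. For a path with $\mathsf P(e_{\le t})>0$, put
$$Y_t=\frac{\mathsf D(e_{\le t})}{\mathsf P(e_{\le t})},\qquad Y_t^*=\min_{0\le s\le t}Y_s,$$
so that $Y_0=1$.

**Lemma C.1.** Let $U$ be uniform on $(0,1)$ and independent of the decoder. The moves committed by a block have the same law as the decoder's moves up to and including time $\min\{k,\inf\{t:Y_t<U\}\}$.

*Proof.* We claim that $\Pr(\tau\ge t\mid e_{\le t})=p_t$. This is clear for $t=k$. If it holds for $t+1$, then
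$$\Pr(\tau\ge t+1\mid e_{\le t})=\sum_e\min\{\hat\pi_t(e),p_t\pi_t(e)\}=p_t-Z_t.$$
The definition of coin $t$ then gives $\Pr(\tau=t\mid e_{\le t})=Z_t$, and the claim follows for $t$.

The recursion for $p_t$ gives, by induction, $\mathsf D(e_{\le t})p_t=\mathsf P(e_{\le t})Y_t^*$, with both sides read as zero on $\mathsf P$-null paths. So for $t<k$, the probability that $\tau=t$ and that the committed path is $e_{\le t+1}$ equals
$$\mathsf D(e_{\le t})\,g_t(e_{t+1})=\mathsf P(e_{\le t+1})\,(Y_t^*-Y_{t+1})_+=\mathsf P(e_{\le t+1})\,(Y_t^*-Y_{t+1}^*).$$
This is the probability that the decoder follows this path and that $Y$ first falls below $U$ at time $t+1$.

Similarly, $\tau=k$ with committed path $e_{\le k}$ has probability $\mathsf P(e_{\le k})Y_k^*$. This is the probability that the decoder follows the path and $Y$ never falls below $U$. ∎

*Proof of Theorem 4.1.* By Lemma C.1 and the Markov property, we may generate the algorithm's output as one run of the sequential decoder, cut into blocks by independent uniform variables. This proves exactness.

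Fix a phase that starts with $N$ masked positions, and condition on its initial state. Every move of the phase is made from a state with more than $N/2$ masked positions. By (1), at those states
$$R\ge\frac N{2W}. \tag{4}$$
Call a block *full* if it commits $k$ moves. There are at most $N/\ell+1=O(\sqrt{N\Lambda})$ full blocks. If $\ell=1$, every block is full and the phase uses at most $N$ queries.

Assume from now on that $\ell\ge2$, and put $\delta=\sqrt{\Gamma N/W}$. Then $N\ge\Lambda\ge W$, so $\delta\ge1$.

**Step 1: define a reference prediction.** For the analysis only, we maintain a vector $\tilde m$, with $\tilde r=\tilde m^\beta$. Initially $\tilde m=m$. To *reset* entry $e$ means to set $\tilde m_e$ equal to $m_e$, at a *cost* of $(\sqrt{r_e}-\sqrt{\tilde r_e})^2$. Let $c$ be the cost paid so far in the current block, and let $d=\|\sqrt r-\sqrt{\tilde r}\|^2$. After each move we apply three rules in order.

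1. Reset every entry that violates $r_e/2\le\tilde r_e\le2r_e$.
2. If $c+d>\delta$, declare the block *spoiled* from now on.
3. If the block is spoiled or has just ended, reset all entries.

Thus $r/2\le\tilde r\le2r$ and $d\le\delta$ before every move. Each block starts with $\tilde m=m$, and each spoiled block costs more than $\delta$.

**Step 2: count the spoiled blocks.** Consider the potential
$$\Phi=\sum_e\big[\tilde r_e+\beta\tilde m_e^{\beta-1}(m_e-\tilde m_e)\big]=R-\sum_eb(m_e,\tilde m_e).$$
It starts nonnegative and never exceeds $N$. By Lemma B.1, a reset increases $\Phi$ by at least $\theta$ times its cost. A move changes $\Phi$ by the quantity $\Delta$ of Proposition 3.2. That proposition applies because the uniform variables are independent of the decoder's run.

Let $C_{\rm tot}$ be the total cost of the phase. By Theorem 3.3, the terms $h$ sum to at most $2\Gamma N$ in expectation. Proposition 3.2 and (4) then give
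$$\theta\,\mathbb EC_{\rm tot}\le N+5\beta N+\beta\theta^2\big(32W\delta^2+\Gamma N\big)\le6\beta N+33\beta\theta^2\Gamma N.$$
Since $\beta/\theta=\Gamma$ and $\beta\theta=\beta-1$, we obtain $\mathbb EC_{\rm tot}\le33\beta\Gamma N$. So the expected number of spoiled blocks is at most
$$33\beta\Gamma N/\delta=33\sqrt{N\Lambda}.$$

**Step 3: show that the draft is accurate until the block is spoiled.** Let $r^0$ be the rates at the start of the block. Until the block is spoiled, only the first rule has caused resets. In each of them, one of $r_e,\tilde r_e$ exceeds twice the other. So $|r_e-\tilde r_e|$ is at most $\frac{\sqrt2+1}{\sqrt2-1}<6$ times the cost. Therefore
$$\|\sqrt r-\sqrt{r^0}\|^2\le2d+2\|\tilde r-r^0\|_1\le2d+12c\le12\delta.$$
The same bound holds with $r^0$ replaced by its restriction $\hat r$ to the currently masked positions, because $r$ vanishes elsewhere.

Write $H^2(p,p')=1-\sum_e\sqrt{p_ep'_e}$ for the squared Hellinger distance. Let $\psi\in[0,\pi/2]$ be the angle between $\sqrt r$ and $\sqrt{\hat r}$. Then
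$$H^2(r/R,\hat\pi_t)=1-\cos\psi\le\sin^2\psi\le\frac{\|\sqrt r-\sqrt{\hat r}\|^2}R\le\frac{12\delta}R.$$
Definition 2.1 gives $H^2(\pi_t,r/R)\le\mathrm{TV}(\pi_t,r/R)\le1/R$. By the triangle inequality for $H$, the bound $\delta\ge1$ and (4),
$$H^2(\pi_t,\hat\pi_t)\le\frac{2+24\delta}R\le\frac{52\delta W}N=:\eta.$$
Our choice of $\ell$ ensures that $\ell\eta\le52/1000\le1/16$.

**Step 4: count all blocks.** Condition on the past at the start of a block. Run the decoder and the reset rules for $k$ moves as if the block were not cut. Let $\sigma$ be the first time at which the block is spoiled, or $Y_t\le1/4$, or $t=k$.

Under the decoder's law, $Y$ is a supermartingale, so $\mathbb EY_\sigma\le1$. For $t<\sigma$, Step 3 gives
$$\mathbb E\big[\sqrt{Y_{t+1}}\mid e_{\le t}\big]=\big(1-H^2(\pi_t,\hat\pi_t)\big)\sqrt{Y_t}\ge(1-\eta)\sqrt{Y_t}.$$
Hence $\mathbb E\sqrt{Y_\sigma}\ge(1-\eta)^\ell\ge1-\ell\eta$, and
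$$\Pr(Y_\sigma\le1/4)\le4\,\mathbb E\big(1-\sqrt{Y_\sigma}\big)^2\le8\ell\eta\le1/2.$$
The block's uniform variable $U$ is independent of these moves. So with probability at least $1/8$ we have both $Y_\sigma>1/4$ and $U\le1/4$. On this event the block is not cut before $\sigma$, and it is full or spoiled.

It follows that the expected number of blocks is at most eight times the expected number of full or spoiled blocks, which is $O(\sqrt{N\Lambda})$. Each block uses at most two rounds and $\ell$ queries. The phase therefore uses $O(\sqrt{N\Lambda})$ rounds and $O(N)$ queries in expectation. Since $N$ at least halves from one phase to the next, summing over the phases proves the theorem. ∎

## Appendix D. Lower Bounds

### D.1 A search problem on a random tree

A *node* is a word over $\{0,1,*\}$ of length less than $K$. Let $\varphi$ assign a bit to each node. For $y\in\{0,1,*\}^K$ define the *score* $S_\varphi(y)=\sum_{t=1}^K\xi_t$, where
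$$\xi_t=\begin{cases}+1,&y_t=\varphi(y_{<t}),\\-1,&y_t=1-\varphi(y_{<t}),\\0,&y_t=*.\end{cases}$$

**Lemma D.1.** Fix $\gamma\in(0,1]$, and let $K\le n$ be large enough in terms of $\gamma$. Suppose we are given a data distribution $\mu_\varphi$ for each $\varphi$, and a map $y:[q]^n\to\{0,1,*\}^K$ that does not depend on $\varphi$. Assume the following.

1. Each oracle answer is determined by the values of $\varphi$ on at most $5n^2$ nodes, and these nodes depend only on the query.
2. For every $\varphi$, the decoder's output $X$ satisfies $S_\varphi(y(X))\ge\gamma K$ with probability at least $0.9$.

Then approximate simulation with batch size $B$ takes $\Omega(\gamma^2K/\log(nB))$ expected rounds for some $\varphi$.

*Proof.* Suppose the expected number of rounds is at most $\bar J$ for every $\varphi$. Stop the algorithm after $J=\lfloor10\bar J\rfloor$ rounds, with an arbitrary output if it has not finished. By Markov's inequality, its output still has score at least $\gamma K$ with probability at least $0.9-0.5-0.1=0.3$.

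Now draw $\varphi$ uniformly. If $J=0$, the output is independent of $\varphi$, and Hoeffding's inequality gives a contradiction. If $J\ge n$, there is nothing to prove. So assume $1\le J<n$.

In each round, reveal $\varphi$ on the at most $M=5n^2B$ nodes that determine the answers. Add a final round that reveals $\varphi$ on the $K$ proper prefixes of the output word. Let $V_j$ be the set of nodes first revealed in round $j$. Given the algorithm's randomness and the earlier rounds, $V_j$ is fixed and its bits are independent and uniform.

For any word $y$, let $n_j(y)$ count its prefixes in $V_j$, and let $S_j(y)$ be their contribution to its score. If $n_j(y)>0$, the random variable $S_j(y)$ is specified by the longest such prefix together with the next symbol of $y$. There are thus at most $3M$ distinct nonempty sums in round $j$.

Put $\lambda=\ln(30(J+1)M)$. Hoeffding's inequality and a union bound show that, with probability at least $0.9$,
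$$S_j(y)\le\sqrt{2\lambda\,n_j(y)}\qquad\text{for all }j\text{ and }y.$$
For the output word, $\sum_jn_j(y)=K$. By Cauchy–Schwarz, its score is then at most $\sqrt{2\lambda K(J+1)}$. The two events intersect, so $\gamma^2K\le2\lambda(J+1)\le40\lambda\bar J$. Finally, $\lambda=O(\log(nB))$. ∎

All our constructions use *letters* $(a,s)\in\{0,1\}\times\{\pm1\}$. The sign $s$ hides $\varphi$ whenever the letter is masked. Sharpening biases the bit $a$, as follows.

**Lemma D.2.** For $\beta_0>1$ and $u_0\in(0,1)$ there is $\gamma\in(0,1/4]$ such that the following holds for all $\beta\ge\beta_0$, $u\in[u_0,1)$, $a^*\in\{0,1\}$ and $s^*\in\{\pm1\}$. If $(a,s)$ is drawn with probability proportional to $(1+us^*s\,\mathbf 1[a=a^*])^\beta$, then
$$\Pr(a=a^*)-\Pr(a\ne a^*)\ge4\gamma.$$

*Proof.* The difference equals $(G-2)/(G+2)$, where $G=(1+u)^\beta+(1-u)^\beta$. For $\beta>1$, $G$ increases with $u$. As a function of $\beta$, it is strictly convex and equals $2$ at $\beta=0$ and $\beta=1$. So it exceeds $2$ and increases on $(1,\infty)$. Evaluating at $(u_0,\beta_0)$ gives $\gamma$. ∎

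### D.2 The moment sampler and greedy decoding

*Proof of Theorem 4.3.* Take $\gamma$ from Lemma D.2 with $u_0=1/4$, and set
$$\rho=\frac\gamma{400},\qquad L=\Big\lceil\frac2\varepsilon\Big\rceil,\qquad p_*=\frac12\Big(\frac\rho2\Big)^L,\qquad C=\Big(\frac{24}{p_*}\Big)^{\beta_0/(\beta_0-1)}.$$
The hypothesis implies $q\ge C\ge8$. We apply Lemma D.1 with $K=n$.

**Step 1: construct the distribution.** The vocabulary consists of the four letters and $q-4$ *blanks*. To sample from the base law $\mu_0$, draw $T\in\{0,\dots,n\}$ with $\Pr(T\ge t)=\rho^t$. Each position $i\le T$ is independently a letter with probability $1/2$, and all remaining positions are blanks. Given this pattern, the letters and blanks are independent and uniform.

For a state $x$, let $y(x)_i=a_i$ if $x$ shows the letter $(a_i,s_i)$ at position $i$, and let $y(x)_i=*$ otherwise. The *front* $F$ is the last position at which $x$ shows a letter, or $0$ if there is none. Put $\chi(x)=0$ if $F=0$, and otherwise
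$$\chi(x)=\mathbf 1\big[a_F=\varphi(y(x)_{<F})\big]\prod_{i:\ x_i\text{ is a letter}}s_i.$$
On complete sequences define $\mu_\varphi=\mu_0\cdot(1+\chi/2)$.

A masked letter has an independent uniform sign under $\mu_0$, which averages $\chi$ to zero. So for every state,
$$\mu_\varphi(x)=\mu_0(x)\Big(1+\tfrac12\omega(x)\chi(x)\Big),\qquad\omega(x)=\mu_0(\text{all masked positions are blanks}\mid x). \tag{5}$$
Taking $x$ fully masked shows that $\mu_\varphi$ is a probability distribution. Each $\mu_\varphi(x)$ involves at most one node, and an oracle answer involves at most $2n+1$. This is the first condition of Lemma D.1.

**Step 2: estimate the rates.** For masked $j$, let $p_j=\mu_0(X_j\text{ is a letter}\mid x)=\frac12\Pr(T\ge j\mid x)$. By (5), up to a factor common to all moves,
$$m_e\in\Big[\frac{p_j}8,\frac{3p_j}8\Big]\ \text{ for a letter at }j,\qquad m_e\le\frac3q\ \text{ for a blank}. \tag{6}$$
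Given $x$ we have $T\ge F$. For $t\ge F$, the likelihood of $x$ under $T=t$ is proportional to $2^{-N_t}$, where $N_t$ counts the blanks that $x$ shows among positions $1,\dots,t$. It is nonincreasing in $t$, so
$$\Pr(T\ge j+1\mid T\ge j,\,x)\le\rho\qquad\text{for }j\ge F. \tag{7}$$

**Step 3: show that few blanks are written.** Call a state *regular* if it does not show $L$ consecutive blanks. Let $t$ be the first masked position of a regular state. If $t<F$, then $p_t=1/2$. Otherwise positions $F+1,\dots,t-1$ all show blanks, so $t-F\le L$ and
$$p_t\ge\tfrac12\Pr(T=t\mid x)\ge\tfrac12(1-\rho)\rho^L2^{-(L-1)}\ge p_*.$$
By (6), the next move writes a blank at any specified position with probability at most
$$\frac{q(3/q)^\beta}{(p_*/8)^\beta}=q^{1-\beta}\Big(\frac{24}{p_*}\Big)^\beta\le\Big(\frac Cq\Big)^{\beta-1}\le n^{-1-\varepsilon}.$$

For the run to become irregular, some window of $L$ positions must be filled with blanks by moves from regular states. A union bound over the window and the times of these moves bounds this probability by $n\cdot n^L\cdot n^{-(1+\varepsilon)L}\le1/n$. The expected number of blanks written from regular states is at most $n^{1-\varepsilon}$. Hence the output has $o(n)$ blanks with probability $1-o(1)$.

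**Step 4: show that most letters are written in order.** An *advance* is a move that writes a letter at a position $j>F$. It is *clean* if $j$ is the first masked position. Charge any other advance the number of masked positions in $(F,j]$.

Every letter of the output is masked just before the front reaches or passes its position. So the number of letters not written by clean advances is at most the total charge.

Let $t$ be the first masked position. An advance that is not clean has $j=\max\{t,F\}+g$ for some $g\ge1$, and its charge is at most $g+1$. By (7), $p_j/p_t\le\rho^g$. By (6), an advance to $j$ has probability at most $(3\rho^g)^\beta\le3\rho^g$. The expected charge per move is thus at most
$$\sum_{g\ge1}3(g+1)\rho^g\le8\rho.$$
By Markov's inequality, the total charge is at most $\gamma n/2$ with probability at least $0.96$.

**Step 5: bound the score.** Condition on the past and on the next move $e$ being a clean advance, at position $t$. The prefix $y_{<t}$ is already final. The number $\omega=\omega(x+e)$ is the same for all four letters, and (7) gives $\omega\ge\Pr(T=t\mid x+e)\ge1-\rho\ge1/2$. By (5) and Lemma D.2 with $u=\omega/2$, the conditional mean of $\xi_t$ is at least $4\gamma$.

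By Azuma's inequality, the sum of $\xi_t-4\gamma$ over clean advances is at least $-n^{2/3}$ with probability $1-o(1)$. On the events of Steps 3 and 4, there are at least $3n/4$ clean advances for large $n$, and the other letters contribute at least $-\gamma n/2$. So with probability at least $0.96-o(1)$, the score is at least
$$3\gamma n-n^{2/3}-\gamma n/2\ge\gamma n.$$
All error terms are uniform in $\beta$, $q$ and $\varphi$. Lemma D.1 now gives the bound for the moment sampler.

For greedy decoding, take $\beta_0=2$, $\varepsilon=1$ and $q\ge2C$. For fixed $n$, the hypothesis holds for all large $\beta$, and $\mu_\varphi$ does not depend on $\beta$. The output law converges to that of greedy decoding as $\beta\to\infty$. So the second condition of Lemma D.1 passes to the limit. ∎

*Proof of Corollary 4.4.* The upper bound follows from Theorem 4.1 and from sequential decoding.

For the lower bound we may assume $\zeta>0$, since for $\zeta=0$ it only asks for a constant expected number of rounds, which point masses already force. Fix $0<\zeta'<\min\{\zeta,1\}$. For a suitable $\varepsilon>0$ and large $n$, Theorem 4.3 applies to sequences of length $\lfloor n^{\zeta'}\rfloor$. Pad those instances to length $n$ with constant tokens. The padding does not change the rates at the original positions, so it does not change the moment sampler's output law on them. This gives $\Omega(n^{\zeta'}/\log n)$ rounds for every such $\zeta'$. ∎

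### D.3 Other unmasking orders

*Proof of Theorem 4.5, part 1.* Choose $\eta\in(0,1/2)$ so small that $A=\big(2\frac{1-\eta}{1+\eta}\big)^\beta>2$. Put $p'=A/(1+A)>2/3$, and let $p''$ be the midpoint of $2/3$ and $p'$. Let $g=\lceil(p'-p'')^{-2}\ln n\rceil$.

Split the positions into $K=\lfloor n/(g+1)\rfloor$ consecutive stages, and make any leftover tokens constant. A stage consists of one letter $(a_t,s_t)$ followed by $g$ test bits, which are encoded by two of the four symbols. Under $\mu_0$ all tokens are independent, letters are uniform, and test bits are $\mathrm{Bernoulli}(2/3)$.

A stage *fails* if the fraction of ones among its test bits is below $p''$. By Hoeffding's inequality, this has probability $\omega\ge1-n^{-2}\ge1/2$ under $\mu_0$. Let $T$ be the first failing stage, and define
$$\mu_\varphi=\mu_0\cdot(1+\eta\chi),\qquad\chi=s_1\cdots s_T\,\mathbf 1[a_T=\varphi(a_{<T})],$$
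with $\chi=0$ if no stage fails. Let $y(X)=(a_1,\dots,a_K)$.

In $\mathbb E_{\mu_0}[\chi\mid x]$, the contribution of $T=t$ vanishes unless $x$ shows all of the first $t$ letters. So $\mu_\varphi$ is a probability distribution, each $\mu_\varphi(x)$ involves at most $K$ nodes, and an oracle answer involves at most $(4n+1)K\le5n^2$.

The density of $\mu_\varphi$ with respect to $\mu_0$ lies in $[1-\eta,1+\eta]$. Hence the conditional odds that a test bit equals one are always at least $2\frac{1-\eta}{1+\eta}$. After tempering, the bit equals one with probability at least $p'$. By stochastic domination and Hoeffding's inequality, the decoder passes every stage with probability at least $1-1/n$.

Suppose stages $1,\dots,t-1$ have passed. The conditional marginal of letter $t$ is then proportional to
$$1+\eta\omega\,s_1\cdots s_t\,\mathbf 1[a_t=\varphi(a_{<t})].$$
Lemma D.2 with $u_0=\eta/2$ shows that $\xi_t$ has conditional mean at least $4\gamma$, where $\gamma>0$ depends only on $\beta$. Azuma's inequality, applied up to the first failure, gives a score of at least $\gamma K$ with probability $1-o(1)$. Lemma D.1 applies with $K=\Theta(n/\log n)$. ∎

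*Proof of Theorem 4.5, part 2.* Choose $C$ so that $q\ge n^C$ implies $q\ge8n$ and $q^{1-\beta}(24n^3)^\beta\le n^{-2}$. The vocabulary consists of $4n$ *stamped letters* $(t,a,s)$, with $t\in[n]$, and $q-4n$ blanks.

Let $\rho=n^{-2}$. Under $\mu_0$, draw $T\in\{0,\dots,n\}$ with $\Pr(T\ge t)=\rho^t$. Place the stamps $1,\dots,T$ at distinct uniformly random positions, and give stamp $t$ an independent uniform letter $(a_t,s_t)$. Fill the other positions with independent uniform blanks. Define
$$\mu_\varphi=\mu_0\cdot(1+\chi/2),\qquad\chi=s_1\cdots s_T\,\mathbf 1[a_T=\varphi(a_{<T})],$$
with $\chi=0$ if $T=0$. Let $y(X)_t=a_t$ if stamp $t$ occurs exactly once in $X$, and let $y(X)_t=*$ otherwise.

The mean $\mathbb E_{\mu_0}[\chi\mid x]$ vanishes unless the stamps shown by $x$ are exactly $1,\dots,t$ for some $t\ge1$. In that case it equals
$$\Pr(T=t\mid x)\,s_1\cdots s_t\,\mathbf 1[a_t=\varphi(a_{<t})].$$
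So each $\mu_\varphi(x)$ involves at most one node, and an oracle answer involves at most $4n^2+1$.

Suppose $x$ shows the stamps $1,\dots,t$ and no blanks. Under $\mu_0(\cdot\mid x)$, each masked position carries stamp $t+g$ with probability $\rho^g/(n-t)$, for $1\le g\le n-t$. The density $\mu_\varphi/\mu_0$ lies in $[1/2,3/2]$. Whichever position the decoder selects, it therefore fails to write stamp $t+1$ with probability at most
$$\sum_{g\ge2}3\rho^{g-1}+q^{1-\beta}(24n^3)^\beta=O(n^{-2}).$$
Hence all $n$ stamps are written in order with probability $1-O(1/n)$.

Given that stamp $t+1$ is written next, its letter has the law in Lemma D.2 with $u\ge(1-\rho)/2\ge1/4$. Azuma's inequality, applied up to the first move that breaks the order, gives a score of at least $\gamma n$ with probability $1-o(1)$. Lemma D.1 with $K=n$ completes the proof. ∎
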